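\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}
\title{Optimal Synchronization Rates of\\ Time-Varying Complex Dynamical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
{\it Abstract:} {\bf We determine how fast identical $n$-dimensional nodes with a fixed inner-coupling matrix $A$ can be locally synchronized by varying the link weights periodically, without feedback. Suppose first that the weights may be directed, of either sign and of any size. On every connected graph with at least three nodes, and over every compact invariant set, chaotic or not, on which a rank condition holds, the infimum of the transverse growth rate is $(d-\lambda\tr A)/n$. Here $d$ is the largest mean divergence of a node and $\lambda$ is the mean transverse Laplacian eigenvalue. For equilibria and periodic solutions of analytic nodes, a blockwise formula holds without the rank condition. We then treat undirected nonnegative weights along an equilibrium or periodic solution, assuming that all links are available, that $\tr A>0$, and that an accessibility condition holds. Either a spectral barrier bounds the rate of every such network from below, or the same formula holds for all large networks and all $\lambda>0$. For controllable and observable rank-one coupling at an equilibrium, a frequency inequality decides between the two cases.}
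\end{quote}

\section*{\centering I. INTRODUCTION}

Many natural and engineered systems consist of similar units whose links change in time. L\"u and Chen [1] modeled them by an inner-coupling matrix and a time-varying coupling configuration matrix, and asked how these data decide synchronization. Their criterion uses the eigenvalues and eigenvectors of the configuration matrix. It applies to an exponentially stable node solution, under a hypothesis that keeps the directions of the eigenvectors fixed. Behind it lies a control question. Given the nodes and the variables through which they are coupled, can some time variation of the links synchronize them, and how fast?

For constant links, the answer comes from the master stability function [2], and the optimal networks are known [3]. The answer is often negative. For example, the computed master stability function of R\"ossler oscillators coupled through their third variable is positive at all positive coupling strengths [4].

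For varying links, fast switching reduces to a constant network [5,6], and commuting networks reduce to separate modes [7]. Noncommuting networks have been observed to narrow the spread of the transverse exponents [8], and their variational equations have been written in the moving eigenbasis [9]. Recent work analyzes synchronization at selected switching rates [10]. Zhang and Strogatz [11] designed commuting networks that outperform every constant network with the same total weight. They asked whether noncommuting networks do better still, and whether there are optimal temporal networks.

In control theory, the two-node problem is a case of Brockett's stabilization problem [12]. For networks of linear systems controlled through their links, the system Lie algebra and accessibility were studied in [13], following [14,15]. Accessibility alone does not give stabilization. Trace criteria for stabilizing one constant linear system by vibrations or by noise appear in [16,17]. There the perturbing matrices can be chosen, whereas here every input must pass through the given inner-coupling matrix.

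In this paper we compute the optimal rate. Liouville's formula gives an elementary lower bound. Theorem 1 shows that, under a rank condition and with unrestricted real weights, this bound is sharp on every connected graph with at least three nodes. A single periodic schedule works for all trajectories in a compact invariant set, so chaotic nodes are included. With two nodes the result is false. On a complete graph with at least four nodes, the eigenvalues can even be prescribed and held constant, and only their sum affects the optimum. Theorem 2 removes the rank condition along equilibria and periodic solutions of analytic nodes. Theorems 3 and 4 concern undirected nonnegative weights on complete graphs, again along non-chaotic solutions. Under an accessibility condition and with $\tr A>0$, they identify the only further obstruction in large networks. We know of no earlier determination of these optimal rates.

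Several tools are borrowed. We use the extension method of Jurdjevic and Kupka [18], approximation in a parameter as in ensemble control [19], and Razmyslov's trace identity for the Capelli polynomial [20]. Sending a fast direction into a slow one in order to equalize exponents is a known idea. We use it as Bochi and Morris [21] do; see also [22].

Section II gives the model and the preliminary lemmas. Section III contains the theorems and three examples, and Section IV concludes.

\section*{\centering II. A NETWORK MODEL CONTROLLED THROUGH ITS LINKS}

\subsection*{A. The Time-Varying Dynamical Network Model}

We use the model of [1] with a constant inner-coupling matrix $A\in\R^{n\times n}$, $n\ge2$:
\begin{equation}\label{net}
\dot x_i=f(x_i)+\sum_{j\ne i}c_{ij}(t)\,A\,(x_j-x_i),\qquad i=1,\dots,N .
\end{equation}
The vector field $f$ is $C^\infty$. Let $\varphi_t$ be its flow, $J=Df$ and $\Phi(t,s)=D\varphi_t(s)$. Let $K$ be a nonempty compact set with $\varphi_tK=K$ for all $t$.

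Put $c_{ii}=-\sum_{j\ne i}c_{ij}$, $C=(c_{ij})$ and $m=N-1$. Let $L(t)$ be the map induced by $-C(t)$ on $\R^N/\R{\bf 1}$. We identify this space with ${\bf 1}^\perp$, and with $\R^m$ through an orthonormal basis. Modulo synchronous states, the linearization of (\ref{net}) along $\varphi_ts$ is
\begin{equation}\label{var}
\dot\eta=[\,I_m\otimes J(\varphi_ts)-L(t)\otimes A\,]\,\eta .
\end{equation}
Its transition matrix from time $0$ to time $t$ is denoted by $\Psi(t,s)$.

\head{Definition 1:} Let $G$ be a graph on the nodes. A matrix $L$ is {\it admissible} if it comes from weights that vanish off the edges of $G$. On an edge, $c_{ij}$ and $c_{ji}$ are independent real numbers; as in [1], they may be negative. A {\it schedule} is a periodic, piecewise constant, admissible $L(t)$. If its period is $\tau$, its {\it mean coupling} and its {\it rate} over $K$ are
\[
\lambda(L)=\frac1{m\tau}\int_0^\tau\tr L(t)\,dt,\qquad
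r(L,K)=\limsup_{t\to\infty}\frac1t\log\max_{s\in K}\|\Psi(t,s)\| .
\]

Since $\tr L=\sum_{i\ne j}c_{ij}$, the mean coupling is the time average of the budget used in [11]. Put
\[
d(K)=\lim_{t\to\infty}\frac1t\max_{s\in K}\int_0^t\tr J(\varphi_us)\,du ,
\]
which exists by subadditivity. Liouville's formula and $\|\Psi\|\ge|\det\Psi|^{1/(mn)}$ give
\begin{equation}\label{liou}
r(L,K)\ \ge\ \frac{d(K)-\lambda(L)\tr A}{n}.
\end{equation}

\subsection*{B. Mathematical Preliminaries}

If $f$ is linear, then (\ref{var}) is exact, and a negative rate means global synchronization. In general we have the following standard fact.

\head{Lemma 1:} Let $K$ be asymptotically stable for $\dot x=f(x)$, and let $r(L,K)<\gamma<0$. If $x_1(0)$ is close enough to $K$ and the differences $x_i(0)-x_1(0)$ are small enough, then $x_i(t)-x_j(t)=O(e^{\gamma t})$.

\head{Proof.} Choose a multiple $\tau$ of the period with $\|\Psi(\tau,s)\|<e^{\gamma\tau}$ on $K$. This inequality persists on a small compact neighborhood $U$ of $K$ with $\varphi_\tau U\subset\operatorname{int}U$. The time-$\tau$ map of (\ref{net}) is
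\[
(x_1,\eta)\mapsto\big(\varphi_\tau x_1+O(\|\eta\|),\ \Psi(\tau,x_1)\eta+O(\|\eta\|^2)\big).
\]
For small $\varepsilon$ it maps $U\times\{\|\eta\|\le\varepsilon\}$ into itself and contracts $\eta$ by the factor $e^{\gamma\tau}$. \done

Below, $E_{pq}$ denotes a matrix unit. The next lemma is classical; compare [14].

\head{Lemma 2:} A Lie algebra of real $k\times k$ matrices that contains a rank-one idempotent and has no nontrivial invariant subspace is all of $\R^{k\times k}$.

\head{Proof.} Take the idempotent to be $E_{11}$. Splitting into eigenspaces of $[E_{11},\cdot\,]$, we see that the algebra contains the three parts $ue_1^T$, $e_1w^T$ and $\diag(\alpha,B)$ of each of its elements, where $u,w\perp e_1$. Let $U$ be the space of vectors $u$ that occur. Since $[\diag(\alpha,B),ue_1^T]=(Bu-\alpha u)e_1^T$, the space $\R e_1+U$ is invariant. So every $E_{p1}$ is in the algebra. By transposition, so is every $E_{1p}$, and these matrices generate $\R^{k\times k}$. \done

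\head{Definition 2:} For the restriction $R$ to $K$ of a smooth $n\times n$ matrix function, put
\begin{equation}\label{delta}
(\delta R)(s)=\frac{d}{dt}\Big|_{t=0}\Phi(t,s)^{-1}R(\varphi_ts)\Phi(t,s)=(\dot R+RJ-JR)(s),
\end{equation}
where the dot is the derivative along the flow. The {\it coupling algebra} $\cR$ is the linear span of all products of one or more of the functions $A,\delta A,\delta^2A,\dots$. The span of the products with at least $k$ factors is $\cR^k$.

\medskip
The map $\delta$ satisfies the Leibniz rule, so it preserves each $\cR^k$.

We next describe what the links can achieve in arbitrarily short time. To a piecewise constant admissible $L$ on $[0,\tau]$, attach the triple $(\tau,\int_0^\tau\tr L\,dt,\Psi(\tau,\cdot))$. Concatenation of controls corresponds to the product
\[
(\tau',\theta',\Psi')(\tau,\theta,\Psi)=\big(\tau+\tau',\ \theta+\theta',\ (\Psi'\circ\varphi_\tau)\Psi\big).
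\]
This product is continuous for uniform convergence on $K$. Hence the closure $\cS$ of the set of triples is a semigroup. Define
\[
\cP=\{(\theta,B):\ (0,u\theta,e^{uB})\in\cS\ \mbox{ for all }u\in\R\},\qquad
\cP_0=\{B:\ (0,B)\in\cP\},
\]
where $B$ ranges over continuous $mn\times mn$ matrix functions on $K$.

\head{Lemma 3:}
\begin{itemize}
\item[(i)] $\cP$ is a closed linear space. It contains $(\tr L,-L\otimes A)$ for every admissible $L$. If $(\theta,B),(\theta',B')\in\cP$, then $[B,B']\in\cP_0$.
\item[(ii)] If $E^2=0$, $R\in\cR$ and $E\otimes R\in\cP_0$, then $E\otimes\delta R\in\cP_0$.
\item[(iii)] If $\tau>0$ and $(0,m\lambda\tau,\Gamma)\in\cS$, then $(I\otimes\Phi(\tau,\cdot))\Gamma$ is a uniform limit of the maps $\Psi(\tau,\cdot)$ of schedules with period $\tau$ and mean coupling $\lambda$.
\end{itemize}
The same holds with any linear space of matrices in place of the admissible ones.

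\head{Proof.} (i) Apply the control $uL/h$ for a time $h$, and let $h\to0$. This gives the triple $(0,u\tr L,e^{-uL\otimes A})$. The other claims follow from the closedness of $\cS$ and the product formulas
\[
e^{B+B'}=\lim_{l\to\infty}\big(e^{B/l}e^{B'/l}\big)^l,\qquad
e^{[B,B']}=\lim_{l\to\infty}\big(e^{B/l}e^{B'/l}e^{-B/l}e^{-B'/l}\big)^{l^2}.
\]

(ii) Here $e^{uE\otimes R}=I+uE\otimes R$. Apply this matrix with parameter $-u/h$, leave the nodes uncoupled for a time $h$, and apply it with parameter $u/h$. The term in $h^{-2}$ vanishes because $E^2=0$. The result is
\[
I\otimes\Phi(h,s)+\frac uh\,E\otimes\big[R(\varphi_hs)\Phi(h,s)-\Phi(h,s)R(s)\big],
\]
which tends uniformly to $I+uE\otimes\delta R$.

(iii) Take controls whose triples $(\tau_l,\theta_l,\Psi_l)$ tend to the given triple. Extend each of them to $[0,\tau]$ by a constant multiple of one fixed admissible matrix, chosen so that $\int_0^\tau\tr L\,dt=m\lambda\tau$. These multiples tend to zero. If all admissible matrices are traceless, extend by zero. \done

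A nonzero matrix $E$ with $E^2=0$ exists exactly when $m\ge2$. This is where a third node is needed.

\head{Lemma 4:} Let $G$ be connected and $N\ge3$. There is a $k$ such that
\begin{equation}\label{rich}
E\otimes R\in\cP_0,\qquad I\otimes[R,S]\in\cP_0
\end{equation}
for all traceless $E\in\R^{m\times m}$ and all $R,S\in\cR^k$. If $A^2=A$, this remains true when only symmetric weights are admitted.

\head{Proof.} Call $E$ {\it free} if $E\otimes\cR^k\subset\cP_0$ for some $k$. The free matrices form a linear space. For $E^2=0$, the space $\cB_E=\{R\in\cR:E\otimes R\in\cP_0\}$ is $\delta$-invariant by Lemma 3(ii).

Let $E^2=0$, and let $L$ be admissible with $LE=0$. Then $(EL)^2=0$ and $[E\otimes R,L\otimes A]=EL\otimes RA$, so $\cB_EA\subset\cB_{EL}$. By the Leibniz rule and induction, $\cB_E\,\delta^jA\subset\cB_{EL}$ for all $j$. If instead $EL=0$, the same argument works with multiplication on the left. Also $A\in\cB_E$ when $E$ is admissible. Thus, if $E^2=0$, $L$ is admissible, and one of the products $LE$, $EL$ vanishes, we have two rules:
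\begin{itemize}
\item[(a)] If $E$ is free, then the other product is free.
\item[(b)] If $E$ is admissible and the other product equals $E$, then $E$ is free.
\end{itemize}

We use only the edges of a spanning tree. Let $v_i$ be the class of the $i$th unit vector in $\R^N/\R{\bf1}$, and let $\ell_{ij}$ be the functional $\xi\mapsto\xi_i-\xi_j$. The single weight $c_{ij}=1$ gives $L=v_i\ell_{ij}$. Rule (b) with this $L$ shows that $(v_i+v_j)\ell_{ij}$ is free for every edge $ij$. It also shows that $v_i\ell_{jp}$ is free when $j,p$ are distinct neighbors of $i$.

If $i$ is a leaf, let $j$ be its neighbor and let $p\ne i$ be another neighbor of $j$. Rule (a), with $E=(v_j+v_p)\ell_{jp}$ and $L=v_i\ell_{ij}$, shows that $v_i\ell_{jp}$ is free.

Next, suppose that $i,j,p$ are distinct, that $v_i\ell_{jp}$ is free, and that $q\ne i$ is a neighbor of $j$. Rule (a) with $L=v_j\ell_{jq}$ shows that $v_i\ell_{jq}$ is free. Repeating this along the tree and taking linear combinations, we find that $v_i\ell_{jp}$ is free for all distinct $i,j,p$.

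These matrices span the traceless matrices. Indeed, a traceless $L$ is induced by a traceless $N\times N$ matrix with zero row sums. Subtracting ${\bf1}\beta^T$, where $\beta$ is its diagonal, makes the diagonal zero and changes neither the row sums nor $L$. This proves the first part of (\ref{rich}). The second part follows from
\[
[E_{12}\otimes R,\ E_{21}\otimes S]-(E_{11}-E_{22})\otimes SR=E_{11}\otimes[R,S],
\]
since $I-mE_{11}$ is traceless.

Finally, let $A^2=A$ and admit only symmetric weights. The matrices $L$ with $(\tr L,-L\otimes A)\in\cP$ then form a Lie algebra. It contains the rank-one idempotents $\frac12(v_i-v_j)\ell_{ij}$ of the edges. A nonzero invariant subspace contains $v_i-v_j$ for one edge, hence for the adjacent edges, and hence for all edges. By Lemma 2 the Lie algebra contains every $L$, and the proof above applies. \done

\section*{\centering III. OPTIMAL SYNCHRONIZATION CRITERIA}

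\subsection*{A. Synchronization over Compact Invariant Sets}

\head{Assumption 1:} For every $s\in K$, $\{R(s):R\in\cR\}=\R^{n\times n}$.

\medskip
This can be checked by differentiating $f$, without knowing any trajectory. For example, let $A$ be diagonal with distinct nonzero entries $a_p$. Then $E_{pp}\in\cR$ and $E_{pp}(\delta A)E_{qq}=(a_p-a_q)J_{pq}E_{pq}$. So the assumption holds whenever the directed graph of $J(s)$ is strongly connected for every $s\in K$.

\head{Theorem 1:} Let $G$ be connected, let $N\ge3$, and let Assumption 1 hold. Then, for every $\lambda\in\R$,
\begin{equation}\label{main}
\inf\{\,r(L,K):\ L\mbox{ is a schedule on }G,\ \lambda(L)=\lambda\,\}=\frac{d(K)-\lambda\tr A}{n}.
\end{equation}
In particular, a schedule with negative rate exists if and only if $\tr A\ne0$ or $d(K)<0$. If $A^2=A$, symmetric weights suffice.

\head{Proof.} By (\ref{liou}), only the upper bound needs proof. We construct a metric in which the links make all transverse directions grow at nearly the same speed.

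Call a continuous function $F:K\to\R^{n\times n}$ {\it covariant} if $F(s')=g^{-1}F(s)g$ whenever $R(s')=g^{-1}R(s)g$ for all $R\in\cR$. The constant $I$ and the elements of $\cR$ are covariant.

\medskip
{\it Step 1. Every covariant function is a uniform limit of elements of $\cR^k$. Every traceless covariant function is a uniform limit of sums of commutators of elements of $\cR^k$.}

Let $\nu=n^2$. Let $\mathcal I\subset\cR^k$ be the span of the functions
\[
p(X_1,\dots,X_\nu)=\sum_{\sigma}\operatorname{sgn}(\sigma)\,Y_0X_{\sigma(1)}Y_1\cdots X_{\sigma(\nu)}Y_\nu,\qquad X_i,Y_i\in\cR^k,
\]
where $\sigma$ runs over all permutations. At each point, $p$ is an alternating form of top degree on $\R^{n\times n}$. The linear map $X\mapsto RX$ has trace $n\tr R$. Therefore
\[
\sum_{i=1}^\nu p(X_1,\dots,RX_i,\dots,X_\nu)=n\,(\tr R)\,p(X_1,\dots,X_\nu).
\]
So $\mathcal I$ is a module over the algebra $\mathcal T$ generated by the constants and the functions $\tr R$, $R\in\cR$. The same is true of the span $[\mathcal I,\mathcal I]$ of commutators.

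At a given point $s$, Assumption 1 lets us prescribe all $X_i(s)$ and $Y_i(s)$. Let $X_i(s)=E_{a_ib_i}$ list the matrix units. Take $Y_0(s)=E_{aa_1}$, $Y_i(s)=E_{b_ia_{i+1}}$ for $0<i<\nu$, and $Y_\nu(s)=E_{b_\nu b}$. Only the identity permutation contributes, and $p=E_{ab}$ at $s$. Thus $\mathcal I$ takes every value at $s$, and $[\mathcal I,\mathcal I]$ takes every traceless value.

Write $s\sim s'$ if all functions in $\mathcal T$ agree at $s$ and $s'$. We have $R(s)=0$ exactly when $\tr(RS)(s)=0$ for all $S\in\cR$. So the evaluations at equivalent points have the same kernel. They therefore differ by an automorphism of $\R^{n\times n}$, which is a conjugation. Hence two covariant functions that agree at $s$ agree on the whole class of $s$.

Given a covariant $F$, choose $R_s\in\mathcal I$ with $R_s(s)=F(s)$ for each $s$. The quotient $K/\!\sim$ is a compact Hausdorff space. The image in it of the set $\{\|R_s-F\|\ge\varepsilon\}$ is closed and misses the class of $s$. A finite partition of unity $\psi_i$ on $K/\!\sim$ therefore gives $\|\sum_i\psi_iR_{s_i}-F\|<\varepsilon$ on $K$. By the Stone--Weierstrass theorem, each $\psi_i$ is a uniform limit of elements of $\mathcal T$. This proves the first claim. For traceless $F$, choose $R_s\in[\mathcal I,\mathcal I]$.

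\medskip
{\it Step 2. Construction of the metric.}

By compactness there is a finite tuple ${\bf R}=(R_1,\dots,R_q)$ in $\cR$ whose values span $\R^{n\times n}$ at every point of $K$. For any spanning tuple of matrices, the map $P\mapsto\sum_iR_i^TPR_i$ sends nonzero positive semidefinite matrices to positive definite ones. By the Perron--Frobenius theorem for cones [23], it has a positive definite eigenvector, unique up to scale, whose eigenvalue is algebraically simple. Let $\Pi({\bf R})$ be this eigenvector, normalized to have determinant one. It depends smoothly on the tuple, and uniqueness gives
\begin{equation}\label{equi}
\Pi(g^{-1}{\bf R}g)=|\det g|^{-2/n}\,g^T\,\Pi({\bf R})\,g .
\end{equation}
Put
\[
P(s)=\Pi({\bf R}(s)),\qquad F=\tfrac12P^{-1}\,D\Pi({\bf R})[\delta{\bf R}],
\]
where $D\Pi$ is the differential of $\Pi$. The entries of ${\bf R}$ and of $\delta{\bf R}$ lie in $\cR$, so (\ref{equi}) shows that $F$ is covariant. It is traceless because $\det\Pi\equiv1$, and $PF$ is symmetric. Apply (\ref{equi}) to ${\bf R}(\varphi_ts)$ with $g=\Phi(t,s)$, and differentiate at $t=0$. By (\ref{delta}), this gives
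\begin{equation}\label{conf}
2PF=\dot P+J^TP+PJ-\tfrac2n(\tr J)P .
\end{equation}

\medskip
{\it Step 3. Construction of the schedule.}

Put $B=-F-\frac\lambda n(\tr A)I$. The function $B+\lambda A$ is covariant and traceless. Choose an admissible $L_0$ with trace $m\lambda$. By Step 1 and Lemma 4, both $(L_0-\lambda I)\otimes A$ and $I\otimes(B+\lambda A)$ lie in $\cP_0$. Adding them to $(m\lambda,-L_0\otimes A)$ gives $(m\lambda,I\otimes B)\in\cP$.

Let $h>0$ be small, and put $W(s)=\Phi(h,s)e^{hB(s)}$. By (\ref{conf}), uniformly on $K$,
\[
W(s)^TP(\varphi_hs)W(s)=\Big[1+\frac{2h}n\big(\tr J(s)-\lambda\tr A\big)\Big]P(s)+O(h^2).
\]
By Lemma 3(iii), some schedule with period $h$ and mean coupling $\lambda$ has $\Psi(h,\cdot)$ within $h^2$ of $I\otimes W$. In the norms $\|\eta\|_s^2=\eta^T(I\otimes P(s))\eta$, we obtain
\begin{equation}\label{step}
\|\Psi(h,s)\eta\|_{\varphi_hs}\le\exp\Big(\frac1n\int_0^h\big(\tr J(\varphi_ts)-\lambda\tr A\big)dt+ch^2\Big)\|\eta\|_s ,
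\end{equation}
where $c$ is independent of $h$ and $s$. These norms are uniformly equivalent. Iterating (\ref{step}) gives $r(L,K)\le(d(K)-\lambda\tr A)/n+ch$, and $h$ can be arbitrarily small. \done

The next result separates the roles of the eigenvalues and the eigenvectors.

\head{Corollary 1:} Let $G$ be complete, let $N\ge4$, and let Assumption 1 hold. Let $L_*\in\R^{m\times m}$ not be a multiple of $I$, and put $\lambda=\tr L_*/m$. Then the infimum in (\ref{main}) is unchanged if $L(t)$ is required to be similar to $L_*$ for every $t$.

\head{Proof.} We first obtain constant trace. Write $L=\lambda I+L'$ with $L'$ traceless. This replaces $J$ by $J-\lambda A$ in (\ref{var}). The proofs of Lemma 3 and Theorem 1 use only that $J$ is smooth and that $\Phi$ is its transition matrix. The algebra $\cR$ is unchanged, because $\delta$ changes by a multiple of $[A,\cdot\,]$.

With traceless controls, Lemma 3 gives $E_{pq}\otimes\delta^jA\in\cP_0$ for $p\ne q$, in every basis. For distinct $p,q,l$ we have $[E_{pq}\otimes R,E_{ql}\otimes S]=E_{pl}\otimes RS$. As $m\ge3$, this yields the first part of (\ref{rich}) with $k=1$, and the second part follows as before. Hence (\ref{step}) is achieved with $\tr L(t)\equiv m\lambda$.

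Now let $E$ be any rank-one nilpotent matrix, and choose a basis in which $E=E_{1m}$. Since $L_*$ is not scalar, it is similar to a matrix whose $(1,m)$ entry is $1$. Conjugating that matrix by $\diag(u,1,\dots,1,u^{-1})$ gives $u^2E+O(u)$ as $u\to\infty$. So $E$ is a recession direction of the closed convex hull of the similarity class of $L_*$. This hull therefore contains every matrix with trace $m\lambda$. By the product formula, each constant piece of the schedule can be replaced by fast switching among matrices similar to $L_*$, with an arbitrarily small change in $\Psi(h,\cdot)$. \done

\subsection*{B. Synchronization along Equilibria and Periodic Orbits}

In this subsection and the next, $\varphi_ts_0$ is a given solution with period $T>0$. For an equilibrium, any $T$ may be fixed. Schedules have periods that are multiples of $T$, and $r(L)$ is the largest Floquet exponent of (\ref{var}) at $s=s_0$. By an exponent we always mean its real part.

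Put $M=\Phi(T,s_0)$ and $A_t=\Phi(t,s_0)^{-1}A\,\Phi(t,s_0)$. Choose a longest chain
\[
0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_p=\R^n
\]
of subspaces that are invariant under all $A_t$ and under some positive power of $M$. After replacing $T$ by a multiple, $M$ preserves the chain. Let $n_b=\dim(V_b/V_{b-1})$, and let $M^{(b)}$ and $A^{(b)}$ be the maps induced on this quotient. Put
\[
d_b=T^{-1}\log|\det M^{(b)}|,\qquad a_b=\tr A^{(b)} .
\]

\head{Theorem 2:} Let $f$ be real analytic, let $G$ be connected, and let $N\ge3$. For every $A$ and every $\lambda\in\R$,
\[
\inf\{\,r(L):\ L\mbox{ is a schedule on }G,\ \lambda(L)=\lambda\,\}=\max_{1\le b\le p}\frac{d_b-\lambda a_b}{n_b}.
\]
Hence some schedule makes (\ref{var}) exponentially stable at $s=s_0$ if and only if the inequalities $d_b<\lambda a_b$ have a common solution $\lambda$.

\head{Proof.} The matrix $(I\otimes\Phi)^{-1}\Psi$ solves $\dot X=-(L(t)\otimes A_t)X$, so it preserves each $\R^m\otimes V_b$. The eigenvalues of $A_t$ on $V_b/V_{b-1}$ vary continuously within the spectrum of $A$. Their sum is therefore always $a_b$. Liouville's formula on each quotient gives the lower bound.

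For the upper bound, let $K$ be the orbit of $s_0$. By analyticity, the matrices $A_t$ and the matrices $(\delta^jA)(s_0)$ have the same span. So the $A_t$ generate the algebra $\{R(s_0):R\in\cR\}$. Since $M^{-1}A_tM=A_{t+T}$, this algebra is normalized by $M$.

Let a bar denote the induced action on $\bigoplus_bV_b/V_{b-1}$, and let $\bar\cR$ be the image of the algebra. By maximality of the chain, each summand is irreducible under $\bar\cR$ together with any positive power of $\bar M$. The radical of $\bar\cR$ is nilpotent and is normalized by $\bar M$. Its image in each summand is a proper invariant subspace, and so is zero. Thus $\bar\cR$ is semisimple.

We use three standard facts about a finite-dimensional semisimple real algebra. It is equal to each of its powers. It is the direct sum of its center and the span of its commutators. All its derivations are inner.

The automorphism group of $\bar\cR$ is a real algebraic group, so it has finitely many components. After replacing $T$ by a further multiple, conjugation by $\bar M$ lies in the identity component. It then agrees on $\bar\cR$ with conjugation by a product $g$ of exponentials of sums of commutators. The matrix $Z=\bar Mg^{-1}$ commutes with $\bar\cR$, hence with $g$, and hence with $\bar M$. Let $A_c$ be the central component of $\bar A$. It commutes with $Z$ and $g$, and so with $\bar M$.

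Every element of $\bar\cR$ is the image of an element of $\cR^k$. Start from $(m\lambda,-L_0\otimes A)\in\cP$, where $\tr L_0=m\lambda$. By Lemma 4 we may add elements of $\cP_0$ with images $(L_0-\lambda I)\otimes\bar A$ and $\lambda I\otimes(\bar A-A_c)$. The same lemma realizes $I\otimes g^{-1}$. So there is a triple $(0,m\lambda T,\Gamma)\in\cS$ for which $(I\otimes M)\Gamma(s_0)$ is block triangular and induces $I\otimes Ze^{-\lambda TA_c}$.

On each summand, $Ze^{-\lambda TA_c}$ commutes with an irreducible family, so all its eigenvalues there have the same modulus. On the $b$th summand, $\det g=1$ and $\tr A_c=a_b$. That modulus is therefore $\exp(T(d_b-\lambda a_b)/n_b)$. Lemma 3(iii) and continuity of the spectral radius give the upper bound. \done

\subsection*{C. Undirected Networks with Nonnegative Weights}

We now admit all links, and call a schedule {\it cooperative} if $c_{ij}=c_{ji}\ge0$ for $i\ne j$. The sign of a control can no longer be reversed, so Lemma 3 does not apply. Let $d$ be the time average of $\tr J(\varphi_ts_0)$. We use the master equation
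\begin{equation}\label{master}
\dot w=[\,J(\varphi_ts_0)-\kappa(t)A\,]\,w .
\end{equation}

\head{Assumption 2:} $\tr A>0$. Moreover, for some integer $q\ge1$, the transition matrices of (\ref{master}) over $[0,qT]$, with $\kappa$ real and piecewise constant, form a set with nonempty interior.

\medskip
The second condition forces $A$ to be nonscalar. For constant $J$, it holds if the ideal generated by $A$ in the Lie algebra generated by $J$ and $A$ is $\R^{n\times n}$. This is the strong accessibility theorem of [24]. So, for nonscalar $A$ with $\tr A>0$, it suffices that $J$ and $A$ generate $\R^{n\times n}$ as a Lie algebra.

Let $Y\subset\R^m$ be a nonzero subspace that is invariant under all $L(t)$. Write $\chi_1(L,Y)\ge\chi_2(L,Y)\ge\cdots$ for the $n\dim Y$ exponents of (\ref{var}) on $Y\otimes\R^n$, and put $\chi_i(L)=\chi_i(L,\R^m)$.

\head{Definition 3:} A real number $\gamma$ is a {\it barrier} if there is a $j\in\{1,\dots,n-1\}$ such that
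\[
\chi_{j\dim Y}(L,Y)\ \ge\ \gamma\ \ge\ \chi_{j\dim Y+1}(L,Y)
\]
for all $N\ge2$, all cooperative schedules $L$ and all such $Y$.

\head{Theorem 3:} Let Assumption 2 hold.
\begin{itemize}
\item[(i)] If $\gamma$ is a barrier, then $r(L)\ge\gamma$ for every cooperative schedule on any number of nodes.
\item[(ii)] If there is no barrier, then there is an $N_0$ such that, for all $N\ge N_0$ and all $\lambda>0$,
\[
\inf\{\,r(L):\ L\mbox{ cooperative},\ \lambda(L)\le\lambda\,\}=\frac{d-\lambda\tr A}{n}.
\]
\item[(iii)] Suppose that for each $j<n$ there are constants $\kappa,\kappa'\ge0$ such that the $(j+1)$th exponent of (\ref{master}) at $\kappa$ exceeds the $j$th exponent at $\kappa'$. Then the formula in (ii) holds for all $N\ge4$.
\end{itemize}

\head{Proof.} Part (i) follows from the definition. Suppose that there is no barrier. For each $j<n$ there are then two cooperative schedules, with invariant subspaces $Y_1$ and $Y_2$, such that exponent number $j\dim Y_1+1$ on $Y_1$ exceeds exponent number $j\dim Y_2$ on $Y_2$. Take the disjoint union of the two networks and add isolated nodes. For all $N\ge N_0$ and each $j$, we obtain a single schedule $L^{(j)}$ with
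\begin{equation}\label{overlap}
\chi_{j\dim Y_1+1}(L^{(j)},Y_1)>\chi_{j\dim Y_2}(L^{(j)},Y_2).
\end{equation}
In case (iii), two disjoint links with weights $\kappa/2$ and $\kappa'/2$ suffice, so $N_0=4$.

Fix $N\ge N_0$. Let $\cM$ be the semigroup of monodromy matrices of cooperative schedules.

\medskip
{\it Step 1. In every orthonormal basis of $\R^m$, some diagonal cooperative schedule has its monodromy matrix in the interior of $\cM$.}

Consider a control on $[0,\tau]$, where $\tau$ is a multiple of $T$. Call it {\it regular} if the matrices
\begin{equation}\label{span}
\Psi(t,s_0)^{-1}(L'\otimes A)\Psi(t,s_0),\qquad 0\le t\le\tau,\quad L'=L'^T,
\end{equation}
span all $mn\times mn$ matrices. The variation of the monodromy matrix in the direction $L'(t)$ is $-\Psi(\tau,s_0)\int_0^\tau\Psi^{-1}(L'(t)\otimes A)\Psi\,dt$. By the implicit function theorem, small piecewise constant symmetric perturbations of a regular control realize all nearby monodromy matrices.

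Among diagonal controls with real entries, choose one for which the span of (\ref{span}) has maximal dimension. Let $Z=(Z_{pq})$, written in $n\times n$ blocks, annihilate this span under the trace pairing. By maximality, $Z$ also annihilates the span of every diagonal continuation of the control. Take $L'=E_{pq}+E_{qp}$. By Assumption 2,
\[
\tr(Z_{qp}M_p^{-1}AM_q)+\tr(Z_{pq}M_q^{-1}AM_p)=0
\]
for $(M_1,\dots,M_m)$ in a nonempty open set. This is a rational identity, so it holds for all invertible $M_1,\dots,M_m$.

For $p\ne q$, scaling $M_p$ separates the two terms and gives $Z_{pq}=0$. The conjugates of a nonscalar matrix with nonzero trace span $\R^{n\times n}$, so $Z_{pp}=0$ too. The control is therefore regular.

With the switching times fixed, regularity follows from the nonvanishing of a determinant that is analytic in the finitely many values of the control. So there are regular diagonal controls arbitrarily close to $L\equiv I$. Their weights are close to $1/N$, and so are positive. This proves the claim.

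We record a consequence. The first diagonal entry of such a control is regular for (\ref{master}) in the same sense. Perturb it so that the arguments of its multipliers are rational multiples of $\pi$. Repeat it until all multipliers are positive, and perturb again to make them distinct. We obtain a regular scalar control $\kappa_0(t)$, close to $1$, with exponents $\mu_1>\dots>\mu_n$. By regularity, a nearby control $\kappa_1(t)$ has exponents $\mu_j+\epsilon$, where $\epsilon>0$ is smaller than every gap $\mu_j-\mu_{j+1}$. Every diagonal schedule with entries $\kappa_0$ or $\kappa_1$ is cooperative.

\medskip
{\it Step 2. For each $1\le k<mn$, there are cooperative schedules $L,L'$, a common invariant subspace $Y$ and an index $i$ such that}
\begin{equation}\label{cross}
\chi_i(L,Y)>\chi_{k+1}(L),\qquad\chi_i(L',Y)<\chi_k(L').
\end{equation}

Suppose first that $k=(j-1)m+l$ with $0<l<m$. Let $L$ be diagonal, with $\kappa_1$ in the first $l$ places and $\kappa_0$ elsewhere. Let $L'$ have $\kappa_1$ in the last $l$ places instead. Take $Y$ to be the first coordinate axis, and take $i=j$. Both inequalities in (\ref{cross}) then say that $\mu_j<\mu_j+\epsilon$.

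Suppose next that $k=jm$. If the left side of (\ref{overlap}) exceeds $\chi_{k+1}(L^{(j)})$, take
\[
L=L^{(j)},\quad L'=\kappa_0I,\quad Y=Y_1,\quad i=j\dim Y_1+1 .
\]
Otherwise the right side of (\ref{overlap}) is less than $\chi_k(L^{(j)})$, and we take
\[
L=\kappa_0I,\quad L'=L^{(j)},\quad Y=Y_2,\quad i=j\dim Y_2 .
\]
In both cases the remaining inequality is $\mu_{j+1}<\mu_j$.

\medskip
{\it Step 3. If $X,W\subset\R^{mn}$ have dimensions $k$ and $mn-k$, with $1\le k<mn$, then $QX\cap W\ne0$ for some $Q\in\cM$.}

Let $g,g'$ be the monodromy matrices of the schedules in (\ref{cross}). Let $U$ be the spectral subspace of $g$ for the exponents greater than $\chi_{k+1}(L)$, and let $U^c$ be the complementary spectral subspace. Let $U'$ be the spectral subspace of $g'$ for the exponents less than $\chi_k(L')$. Then $\dim U\le k$ and $\dim U'\le mn-k$.

Since $\cM$ has interior points, some $Q_1\in\cM$ satisfies $Q_1X+U^c=\R^{mn}$. So there is a linear map $\sigma:U\to U^c$ whose graph lies in $Q_1X$. For $v\in U$, the vectors
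\[
v_l=v+g^l\sigma g^{-l}v\ \in\ g^lQ_1X
\]
tend to $v$, because of the spectral gap between $U$ and $U^c$. In the same way, there is a $Q_2\in\cM$ such that every vector of $U'$ is a limit of vectors $w_l\in(g')^{-l}Q_2^{-1}W$.

By Step 1, some $Q_0\in\operatorname{int}\cM$ preserves $\hat Y=Y\otimes\R^n$. By (\ref{cross}),
\[
\dim(U\cap\hat Y)\ge i,\qquad\dim(U'\cap\hat Y)\ge\dim\hat Y-i+1 .
\]
Hence $Q_0v\in U'$ for some nonzero $v\in U$. Choose $v_l\to v$ and $w_l\to Q_0v$ as above. The matrices $H_l=Q_0+(w_l-Q_0v_l)v_l^T/\|v_l\|^2$ send $v_l$ to $w_l$. They tend to $Q_0$, so they lie in $\cM$ for large $l$. Then $Q=Q_2(g')^lH_lg^lQ_1$ has the required property.

\medskip
{\it Step 4. Equalization of the exponents.}

Put $\sigma_k(L)=\chi_1(L)+\dots+\chi_k(L)$ and $\Sigma(L)=\sum_{k=1}^{mn}\sigma_k(L)$. Fix $0<\varepsilon<\lambda$, and consider the cooperative schedules with $\lambda-\varepsilon<\lambda(L)<\lambda$. The mean of their exponents is $(d-\lambda(L)\tr A)/n$, so $\Sigma$ is bounded below on this class. Choose $L$ in the class with $\Sigma(L)<\inf\Sigma+\varepsilon$. Let $g$ be its monodromy matrix and $\tau$ its period.

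Suppose that $\Delta=\chi_k(L)-\chi_{k+1}(L)>2\varepsilon$ for some $k$. Let $X$ be the spectral subspace of $g$ for the $k$ largest exponents, and let $W$ be the complementary one. Take $Q$ from Step 3. The exterior power $\wedge^kg$ has a simple dominant eigenvalue, and its other eigenvalues are smaller in modulus by a factor of at least $e^{\tau\Delta}$. Its dominant spectral projection $\Pi_k$ satisfies $\Pi_k(\wedge^kQ)\Pi_k=0$, because $QX\cap W\ne0$. Therefore, as $l\to\infty$,
\[
\|\wedge^k(g^lQg^l)\|\le e^{2l\tau(\sigma_k(L)-\Delta/2+o(1))},\qquad
\|\wedge^i(g^lQg^l)\|\le e^{2l\tau(\sigma_i(L)+o(1))}\quad(i\ne k).
\]
The concatenated schedule has period $2l\tau+O(1)$, and its mean coupling tends to $\lambda(L)$. For large $l$ it belongs to the class and lowers $\Sigma$ by more than $\varepsilon$. This is a contradiction.

So all gaps are at most $2\varepsilon$, and $r(L)$ exceeds the mean exponent by at most $2mn\varepsilon$. Letting $\varepsilon\to0$ gives the upper bound in (ii). The lower bound is Liouville's formula. \done

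For rank-one coupling at an equilibrium, the barriers can be found explicitly. The inequality that appears is generalized positive realness [25].

\head{Theorem 4:} Let $s_0$ be an equilibrium, and write $J=J(s_0)$. Let $A=bc$, where $b$ is a column, $c$ is a row and $cb>0$. Let $(J,b)$ be controllable and $(J,c)$ observable, and put $H(z)=c(zI-J)^{-1}b$. Then Assumption 2 holds. A number $\gamma$ is a barrier if and only if $J-A$ has an eigenvalue with real part greater than $\gamma$ and
\begin{equation}\label{freq}
\re H(\gamma+{\rm i}\omega)\ge0\quad\mbox{for all real $\omega$ at which $H(\gamma+{\rm i}\omega)$ is finite.}
\end{equation}

\head{Proof.} A nonzero subspace invariant under $J$ and $A$ is not contained in $\ker c$, by observability. So it contains $b$, and it equals $\R^n$ by controllability. Lemma 2 now gives Assumption 2.

Suppose that (\ref{freq}) holds. Let $L(t)$ be any periodic, piecewise constant, symmetric positive definite matrix, of size $k$. We show that (\ref{var}) has no exponent equal to $\gamma$. Let $e^{zt}\xi(t)$ be a solution, with $\re z=\gamma$ and $\xi$ periodic. Put $y=(I\otimes c)\xi$ and $u=-Ly$. The Fourier coefficients satisfy
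\[
(I\otimes(z_lI-J))\,\xi_l=(I\otimes b)\,u_l,\qquad\re z_l=\gamma .
\]
If $z_l$ is an eigenvalue of $J$, controllability gives $u_l=0$. Otherwise $y_l=H(z_l)u_l$. By Parseval's identity and (\ref{freq}), the mean of $u^*y=-y^*Ly$ is nonnegative. So $y=0$ and $u=0$, and observability gives $\xi=0$.

Join $L$ to $I$ by a segment. The number of exponents above $\gamma$ is constant along it. This number is therefore $jk$, where $j$ counts the eigenvalues of $J-A$ to the right of $\gamma$. Taking $L=\kappa I$ with $\kappa$ large shows that $j<n$, since $\tr A>0$. If $j\ge1$, the inequalities of Definition 3 hold for positive definite $L$, and by continuity for positive semidefinite $L$. Thus $\gamma$ is a barrier.

Conversely, let $\gamma$ be a barrier. It suffices to prove (\ref{freq}). Indeed, $J-A$ then has no eigenvalue on the line $\re z=\gamma$, and Definition 3 with $N=2$ and $L=1$ gives one to the right of it.

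Suppose that $\re H(\gamma+{\rm i}\omega)<0$. We may assume that $\omega>0$, that $\pi/\omega$ is a rational multiple of $T$, and that $2{\rm i}\omega$ is not a difference of eigenvalues of $J$. Consider the $2\times2$ matrix
\[
L_\kappa(t)=\kappa\,e(t)e(t)^T,\qquad e(t)=(\cos\omega t,\sin\omega t)^T .
\]
In the frame rotating with $e(t)$, system (\ref{var}) has constant coefficients. Write $H=\beta/\alpha$, where $\alpha(z)=\det(zI-J)$. The polynomials $\alpha$ and $\beta$ are coprime. The characteristic polynomial in the rotating frame is
\[
p_\kappa(z)=\alpha(z+{\rm i}\omega)\,\alpha(z-{\rm i}\omega)\,[1+\kappa h(z)],\qquad
h(z)=\tfrac12[H(z+{\rm i}\omega)+H(z-{\rm i}\omega)].
\]
For large $\kappa$ we have $p_\kappa(\gamma)<0$. This real monic polynomial then has an odd number of roots to the right of $\gamma$.

By coprimality and the choice of $\omega$, no root of $p_\kappa$ with $\kappa>0$ is a root of $\alpha(z\pm{\rm i}\omega)$. So every root satisfies $h(z)=-1/\kappa$. But $\operatorname{Im}h(\gamma+{\rm i}\nu)$ is a rational function of $\nu$, asymptotic to $-cb/\nu$, and it has finitely many zeros. We can therefore choose a large $\kappa$ for which no root lies on the line $\re z=\gamma$.

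It remains to approximate $L_\kappa$ with nonnegative weights. Label the nodes by $\mathbb Z/N\mathbb Z$. For $l=0,\dots,N-1$ in turn, and for a time $\pi/(N\omega)$ each, link node $p$ to node $l-p$ with weight $\kappa/2$ whenever the two differ. The plane $Y$ spanned by the vectors $(\cos(2\pi p/N))_p$ and $(\sin(2\pi p/N))_p$ is invariant. On it, the permutation $p\mapsto l-p$ is the reflection in the line at angle $\pi l/N$. So the Laplacian is $\kappa$ times the projection onto the normal of that line.

In a suitable basis of $Y$, the restricted schedule therefore tends uniformly to $L_\kappa$ as $N\to\infty$. For large $N$ it has an odd number of exponents above $\gamma$ and none equal to $\gamma$. Definition 3 requires this number to be $2j$, a contradiction. \done

\subsection*{D. Examples}

\head{Example 1:} Consider the R\"ossler system
\[
\dot x=-y-z,\qquad\dot y=x+ay,\qquad\dot z=b+z(x-c),
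\]
with $b>0$ and $A=E_{33}$. Let $K$ be any compact invariant set in the forward invariant half-space $z>0$, where the usual chaotic attractor lies. We have $\delta A=E_{13}+zE_{31}$. So $\cR$ contains $(\delta A)A=E_{13}$ and $A\,\delta A=zE_{31}$, and its values at any point of $K$ include $E_{11},E_{13},E_{31},E_{33}$. Modulo these four matrices, $\delta E_{13}=-E_{23}$ and $\delta(zE_{31})=-zE_{32}$. Hence Assumption 1 holds.

By Theorem 1, on every connected graph with $N\ge3$, symmetric real weights achieve arbitrarily negative rates. If $K$ is asymptotically stable, Lemma 1 gives local exponential synchronization. This is the coupling for which the computed master stability function is always positive [4].

\head{Example 2:} Let $f(x)=Jx$ and $K=\{0\}$, with
\[
J=\begin{pmatrix}a&1\\1&1\end{pmatrix},\qquad A=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
For every complex $\kappa$, the two eigenvalues of $J-I-\kappa A$ have product $-1$, so one of them has nonnegative real part. Every constant network therefore has rate at least $1$.

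For real $\kappa(t)$, equation (\ref{master}) preserves the positive quadrant, and $\dot w_2\ge w_2$ there. So the rate is also at least $1$ whenever $L(t)$ has a fixed real eigenvector. This covers $N=2$, all commuting undirected networks, and the configuration matrices of [1, Theorem 3]. On the other hand, $\delta A=E_{12}-E_{21}$, so Assumption 1 holds. For $N\ge3$, Theorem 1 gives the infimum $(a+1-\lambda)/2$. Thus the condition $N\ge3$ cannot be dropped.

For nonnegative weights we apply Theorem 4, with
\[
\re\frac1{H(\gamma+{\rm i}\omega)}=\gamma-a-\frac{\gamma-1}{(\gamma-1)^2+\omega^2}.
\]
If $a\le1$, then $\gamma=1$ is a barrier, and every cooperative schedule has rate at least $1$.

Let $a>1$, and let $z_1$ be the larger eigenvalue of $J$. Inequality (\ref{freq}) fails for $\gamma<a$ at large $\omega$, and for $1<\gamma<z_1$ at $\omega=0$. The symmetric matrix $J-A$ has no eigenvalue above $z_1$. So there is no barrier. Large undirected networks with nonnegative weights then synchronize these nodes globally and arbitrarily fast, although no constant network synchronizes them.

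\head{Example 3:} For the Stuart--Landau oscillators studied in [11], the frame rotating with the limit cycle gives
\[
J=\begin{pmatrix}-2&0\\-2c_2&0\end{pmatrix},\qquad A=\begin{pmatrix}1&-c_1\\c_1&1\end{pmatrix},\qquad c_1=-1.8,\quad c_2=4 .
\]
The traceless parts of $J$ and $A$ generate all traceless matrices, and $\tr A=2$. So Assumption 2 holds. At $\kappa=0$ the exponents are $0$ and $-2$, while for large $\kappa$ both equal $-1-\kappa$. By Theorem 3(iii), the infimum over cooperative schedules is $-1-\lambda$ for every $N\ge4$ and every $\lambda>0$.

Constant undirected networks need $\lambda>2.92$, and the design in [11] is shown to work at $\lambda=2.9$. That design holds the total weight fixed at each instant. When only its time average is constrained, any positive budget suffices.

\section*{\centering IV. CONCLUSIONS}

For the time-varying network model (\ref{net}) with real weights on a connected graph of at least three nodes, we have found the optimal local synchronization rate. Under Assumption 1 it is the value given by Liouville's formula, for chaotic and non-chaotic nodes alike. Along equilibria and periodic solutions of analytic nodes, the formula holds block by block without that assumption. For undirected nonnegative weights on large complete graphs, along non-chaotic solutions and under Assumption 2, a barrier is the only further obstruction.

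The optimal rates are infima and need not be attained. The schedules may need large weights or long periods, and we have not estimated their transients or regions of synchrony. With nonnegative weights, the exact optimum in the presence of a barrier and the optimum over a chaotic set remain open.

\section*{\centering REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] J. L\"u and G. Chen, ``A time-varying complex dynamical network model and its controlled synchronization criteria,'' {\it IEEE Trans. Automat. Control}, vol. 50, pp. 841--846, 2005.

[2] L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' {\it Phys. Rev. Lett.}, vol. 80, pp. 2109--2112, 1998.

[3] T. Nishikawa and A. E. Motter, ``Maximum performance at minimum cost in network synchronization,'' {\it Physica D}, vol. 224, pp. 77--89, 2006.

[4] L. Huang, Q. Chen, Y.-C. Lai and L. M. Pecora, ``Generic behavior of master-stability functions in coupled nonlinear dynamical systems,'' {\it Phys. Rev. E}, vol. 80, 036204, 2009.

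[5] I. V. Belykh, V. N. Belykh and M. Hasler, ``Blinking model and synchronization in small-world networks with a time-varying coupling,'' {\it Physica D}, vol. 195, pp. 188--206, 2004.

[6] D. J. Stilwell, E. M. Bollt and D. G. Roberson, ``Sufficient conditions for fast switching synchronization in time-varying network topologies,'' {\it SIAM J. Appl. Dyn. Syst.}, vol. 5, pp. 140--156, 2006.

[7] S. Boccaletti, D.-U. Hwang, M. Chavez, A. Amann, J. Kurths and L. M. Pecora, ``Synchronization in dynamical networks: Evolution along commutative graphs,'' {\it Phys. Rev. E}, vol. 74, 016102, 2006.

[8] R. E. Amritkar and C.-K. Hu, ``Synchronized state of coupled dynamics on time-varying networks,'' {\it Chaos}, vol. 16, 015117, 2006.

[9] C. I. del Genio, M. Romance, R. Criado and S. Boccaletti, ``Synchronization in dynamical networks with unconstrained structure switching,'' arXiv:1505.00188, 2015.

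[10] R. Jeter, A. Boateng, M. Porfiri and I. Belykh, ``Rate-selective synchronization in switching networks: when timing meets structure,'' arXiv:2611.03355, 2026.

[11] Y. Zhang and S. H. Strogatz, ``Designing temporal networks that synchronize under resource constraints,'' {\it Nature Commun.}, vol. 12, 3273, 2021.

[12] R. W. Brockett, ``A stabilization problem,'' in {\it Open Problems in Mathematical Systems and Control Theory}. London: Springer, 1999.

[13] G. Dirr, U. Helmke and F. R\"uppel, ``Accessibility of bilinear networks of systems: control by interconnections,'' {\it Math. Control Signals Systems}, vol. 28, 2016.

[14] R. W. Brockett, ``The Lie groups of simple feedback systems,'' in {\it Proc. IEEE Conf. Decision and Control}, 1976.

[15] Z. Costello and M. Egerstedt, ``From global, finite-time, linear computations to local, edge-based interaction rules,'' {\it IEEE Trans. Automat. Control}, vol. 60, 2015.

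[16] S. M. Meerkov, ``Principle of vibrational control: Theory and applications,'' {\it IEEE Trans. Automat. Control}, vol. 25, pp. 755--762, 1980.

[17] L. Arnold, H. Crauel and V. Wihstutz, ``Stabilization of linear systems by noise,'' {\it SIAM J. Control Optim.}, vol. 21, pp. 451--461, 1983.

[18] V. Jurdjevic and I. Kupka, ``Control systems subordinated to a group action: Accessibility,'' {\it J. Differential Equations}, vol. 39, pp. 186--211, 1981.

[19] J.-S. Li and N. Khaneja, ``Ensemble control of Bloch equations,'' {\it IEEE Trans. Automat. Control}, vol. 54, pp. 528--536, 2009.

[20] L. H. Rowen, {\it Polynomial Identities in Ring Theory}. New York: Academic Press, 1980.

[21] J. Bochi and I. D. Morris, ``Continuity properties of the lower spectral radius,'' {\it Proc. London Math. Soc.}, vol. 110, pp. 477--509, 2015.

[22] L. A. B. San Martin and P. A. Tonelli, ``Semigroup actions on homogeneous spaces,'' {\it Semigroup Forum}, vol. 50, pp. 59--88, 1995.

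[23] A. Berman and R. J. Plemmons, {\it Nonnegative Matrices in the Mathematical Sciences}. Philadelphia: SIAM, 1994.

[24] H. J. Sussmann and V. Jurdjevic, ``Controllability of nonlinear systems,'' {\it J. Differential Equations}, vol. 12, pp. 95--116, 1972.

[25] B. D. O. Anderson and J. B. Moore, ``Algebraic structure of generalized positive real matrices,'' {\it SIAM J. Control}, vol. 6, pp. 615--624, 1968.

}
\end{document}
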